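# A Short Proof of Distributed Wideband Occupancy Recovery, with the Weight Condition It Requires

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khalfi, Elmaghbub and Hamdaoui state that many cooperating users, each taking two or more weighted Bernoulli measurements, can identify the occupied bands of a wideband spectrum. Their proof concerns the rule that keeps the $K$ largest averaged squared correlations, where $K$ is the number of occupied bands. We give a proof of a few lines for this rule, based on the independence of the rows of the sensing matrix. The statement needs a condition on the weights and is false without one. We prove it under a condition that is necessary and sufficient in their Gaussian model, and that holds whenever no occupied band has a larger weight than a vacant one. Under this ordering of the weights, we also cover the residual updates in their pseudocode, when it is run for $K$ rounds without repeating a band. With a centered score, both results hold for all positive weights.**

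***Index Terms*—Cooperative spectrum sensing; joint support recovery; Bernoulli sensing matrices.**

## I. Introduction

Compressive sampling lets a receiver monitor a wide spectrum with few measurements, but practical hardware often supplies fewer than single-user recovery needs. Cooperation can make up the difference. Baron et al. [2] showed that many sensors can find a common support from very few measurements each. Khalfi, Elmaghbub and Hamdaoui [1] adapted this idea to faded, nearly sparse spectra and weighted Bernoulli matrices. Their main result [1, Theorem 1] asserts that $M>1$ measurements per secondary user (SU) suffice, with probability tending to one as the number of SUs grows.

Three issues motivate a new proof:

- *Length:* The argument uses six column-moment identities, a two-case mean formula and a long two-case variance formula. Their derivations are omitted.
- *Weights:* The final step, separating occupied from vacant bands, is only illustrated numerically. It fails for some weights.
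- *Iteration:* The text defines the recovery method as a ranking of correlations, and the proof analyzes that ranking. The pseudocode adds residual updates and a stopping test, which are not analyzed.

Read literally, with arbitrary weights or with the printed stopping test, the theorem is false. We therefore prove a corrected statement and show why the corrections are needed. Our contributions, for independent SUs and known $K$, are:

- We give a short proof for the ranking rule. In the Gaussian model of [1], it covers every choice of weights and variances for which that rule recovers the support with probability tending to one. It also allows non-Gaussian, user-dependent fading with bounded fourth moments and a fixed average power margin.
- We extend the proof to $K$ rounds of residual updates without repetition, when no occupied band has a larger weight than a vacant one.
- We show that centering the score removes the restriction on the weights from both results.

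Section II fixes the model, and Section III reviews earlier proofs. Section IV contains the new proof and its extensions. Section V gives the converse and the counterexamples, and Section VI concludes.

## II. Wideband Spectrum Sensing Model

There are $N$ bands, of which a fixed set $\Omega$ of size $K$ is occupied, with $1\le K<N$. Band $n$ has a weight $\omega_n>0$. SU $j$, for $j=1,\dots,J$, observes

$$y_j=\Psi_jx_j=\sum_{n=1}^N x_{j,n}\psi_{j,n}\in\mathbb R^M,\qquad \psi_{j,n}=s_{j,n}/\omega_n. \tag{1}$$

The entries of the vectors $s_{j,n}\in\{\pm1\}^M$ are independent uniform signs, independent of the signals. As in [1, Theorem 1], the vector $x_j\in\mathbb R^N$ includes the noise, whose power is $N_0>0$.

Let $v_n=\frac1J\sum_j\mathbb E\,x_{j,n}^2$ be the average power in band $n$. We assume throughout:

- **(A1)** The vectors $x_j$ are independent, and $\sup_j\mathbb E\|x_j\|^4<\infty$.
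- **(A2)** There is $\delta>0$ such that, for all large $J$, $v_n\ge N_0+\delta$ for $n\in\Omega$ and $v_n=N_0$ for $n\notin\Omega$.

The proof in [1] also uses (A1). By the *Gaussian model* we mean the setting of [1, Theorem 1]: the $x_j$ are i.i.d. with independent centered Gaussian entries, of variance $N_0$ outside $\Omega$ and greater than $N_0$ on $\Omega$. It satisfies both assumptions, with $\delta=\min_{n\in\Omega}v_n-N_0$.

A rule *succeeds* if, almost surely, it returns $\Omega$ for all sufficiently large $J$. Its probability of returning $\Omega$ then tends to one.

## III. Correlation-Based Recovery: Current Proofs and their Limitations

### A. Proofs Based on Column Moments

The score used in [1]–[4] is

$$\xi_n=\frac1J\sum_{j=1}^J\langle y_j,\psi_{j,n}\rangle^2. \tag{2}$$

Following [2], the proof in [1] expands $y_j$ over the columns of $\Psi_j$, computes the mean and variance of each summand, and applies a law of large numbers.

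Ramesh, Murthy and Tyagi obtain finite-sample bounds for identically distributed columns, first for random signals [3] and then for deterministic ones [4]. These bounds use concentration inequalities and assume that $M$ is at least logarithmically large. The shortest earlier route to the asymptotic statement that we know combines their mean formula [3, Lemma 1] with a law of large numbers. It still expands over the columns, removes cross terms using the independence of the signal entries, and invokes a separate lemma on column moments.

### B. Challenges with Current Proofs

- **Challenge 1: Moment bookkeeping.** Expanding over columns produces inner products of columns, whose moments must then be evaluated. We sum over rows instead, and the only moment we need is the mean of one row's contribution.
- **Challenge 2: Unequal backgrounds.** With equal weights, interference adds the same amount to every expected score. With unequal weights, it can reverse their order.
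- **Challenge 3: Adaptive residuals.** The selected bands depend on the data of all SUs, so the residuals need not be independent across SUs.

## IV. The Proposed Proof

### A. The Recovery Rules

*Ranking by $\xi$* returns the $K$ bands with the largest scores (2), with ties broken arbitrarily. This is the method defined after Eq. (6) of [1]. We also consider ranking by the centered score

$$\zeta_n=\omega_n^4\,\xi_n-\frac{\omega_n^2}{J}\sum_{j=1}^J\|y_j\|^2. \tag{3}$$

Subtracting an energy term in this way is a known debiasing step in compressive covariance estimation [5], [6].

### B. Correctness of the Ranking Rule

Define the deterministic quantities

$$e=\frac1J\sum_j\mathbb E\|y_j\|^2,\qquad \mu_n=\frac{e}{\omega_n^2}+\frac{M(M-1)\,v_n}{\omega_n^4},\qquad \Gamma_J=\min_{n\in\Omega}\mu_n-\max_{m\notin\Omega}\mu_m. \tag{4}$$

Explicitly, $e=M\sum_\ell v_\ell/\omega_\ell^2$, although the proof does not need this value.

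**Theorem 1.** *Assume (A1), (A2) and $M\ge2$.*

*(a) Ranking by $\xi$ succeeds if $\liminf_J\Gamma_J>0$. This is the case whenever*

$$\omega_n\le\omega_m\quad\text{for all } n\in\Omega,\ m\notin\Omega. \tag{W}$$

*(b) Ranking by $\zeta$ succeeds for all positive weights.*

**Remark 1.** Condition (W) includes both cases invoked at the end of the proof in [1]: equal weights, and the weights $\omega_{\rm in}=1/K$, $\omega_{\rm out}=1$ of its Fig. 1. Proposition 2 below shows that part (a) cannot be improved in the Gaussian model.

*Proof.* As in [1], we use Kolmogorov's strong law [7]: if $X_1,X_2,\dots$ are independent and $\sup_j\mathbb E X_j^2<\infty$, then $\frac1J\sum_{j\le J}(X_j-\mathbb EX_j)\to0$ almost surely.

Fix an SU, drop its index, and write $\langle y,s_n\rangle=Z_1+\dots+Z_M$ with $Z_a=s_n(a)\,y(a)$. Given $x$, the $Z_a$ depend on different rows of $\Psi$, so they are independent. Each has conditional mean $x_n/\omega_n$, and $Z_a^2=y(a)^2$. Squaring the sum therefore gives

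$$\mathbb E\langle y,s_n\rangle^2=\mathbb E\|y\|^2+M(M-1)\,\frac{\mathbb E\,x_n^2}{\omega_n^2}. \tag{5}$$

Hence $\mathbb E\,\xi_n=\mu_n$ and $\mathbb E\,\zeta_n=M(M-1)v_n$.

By Cauchy–Schwarz,

$$\langle y,s_n\rangle^2\le M\|y\|^2\le C\|x\|^2,\qquad C=M^2\sum_\ell\omega_\ell^{-2}. \tag{6}$$

So by (A1) the strong law applies, and $\xi_n-\mathbb E\,\xi_n\to0$ and $\zeta_n-\mathbb E\,\zeta_n\to0$ almost surely for all $n$. A ranking thus succeeds once the occupied means eventually exceed the vacant means by a fixed margin. For $n\in\Omega$, $m\notin\Omega$ and large $J$, (A2) gives

$$\mu_n-\mu_m\ge \frac{M(M-1)\delta}{\omega_n^4}\ \text{ under (W)},\qquad \mathbb E\,\zeta_n-\mathbb E\,\zeta_m\ge M(M-1)\delta. \tag{7}$$

Both margins are positive because $M\ge2$. ∎

Viewing each row as an independent unbiased estimate of a coordinate is the standard idea behind sign sketches [8]. Here it replaces both Lemma 1 and Proposition 1 of [1], and it needs no independence among the entries of $x$.

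### C. Including the Residual Updates

We now go beyond what the proof in [1] addresses. Algorithm 1 keeps the score and the residual update of the pseudocode in [1]. It differs in two respects: it runs for $K$ rounds, and it searches only among bands not yet selected.

**Algorithm 1: Recovery with residual updates**

1. Set $r_j=y_j$ for every $j$.
2. For $k=1,\dots,K$:
   - Compute the scores (2), or (3), with $r_j$ in place of $y_j$.
   - Let $n_k$ be a band of largest score outside $\{n_1,\dots,n_{k-1}\}$.
   - Replace each $r_j$ by $r_j-\langle r_j,\psi_{j,n_k}\rangle\psi_{j,n_k}/\|\psi_{j,n_k}\|^2$.
3. Return $\{n_1,\dots,n_K\}$.

**Theorem 2.** *Assume (A1), (A2) and $M\ge2$. Algorithm 1 succeeds with the score $\xi$ under (W), and with the score $\zeta$ for all positive weights.*

The reason is that each update multiplies the last term of (5) by

$$\lambda=(1-1/M)^2+1/M^2>0.$$

**Proposition 1.** *Let $r$ be the residual of one SU after updates along a fixed list $n_1,\dots,n_k$ of distinct bands. For $n$ outside the list,*

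$$\mathbb E\langle r,s_n\rangle^2=\mathbb E\|r\|^2+\lambda^kM(M-1)\,\frac{\mathbb E\,x_n^2}{\omega_n^2}. \tag{8}$$

To prove this we average over one projection at a time, as in second-moment analyses of the randomized Kaczmarz method [9].

**Lemma 1.** *Let $t$ be uniform on $\{\pm1\}^M$ and $P=I-tt^T/M$. If $H$ is a fixed symmetric matrix with zero diagonal, then $\mathbb E(PHP)=\lambda H$.*

*Proof.* We have $\mathbb E\,tt^T=I$ and $\mathbb E[(t^THt)\,t_at_b]=2H_{ab}$ for all $a,b$. Expanding $PHP$ gives $\mathbb E(PHP)=(1-2/M+2/M^2)H$. ∎

*Proof of Proposition 1.* We have $r=Qy$, where $Q=P_k\cdots P_1$ and $P_i=I-s_{n_i}s_{n_i}^T/M$. Put $s=s_n$ and $c=x_n/\omega_n$, and write $y=cs+z$. The triple $(c,z,Q)$ is independent of $s$. With $H=ss^T-I$ and $A=Q^THQ$,

$$\langle r,s\rangle^2-\|r\|^2=y^TAy=z^TAz+2c\,z^TAs+c^2s^TAs.$$

The first term has mean zero because $\mathbb EH=0$. The second has mean zero because it is odd in $s$. For the third, $H$ has zero diagonal, so applying Lemma 1 to the independent projections $P_k,\dots,P_1$ in turn gives $\mathbb E(A\mid s,c)=\lambda^kH$. Since $s^THs=M^2-M$, (8) follows. ∎

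*Proof of Theorem 2.* Fix a list of $k<K$ distinct bands, possibly empty. The residuals along this fixed list are independent across SUs and satisfy $\|r_j\|\le\|y_j\|$. The proof of Theorem 1 therefore applies with (8) in place of (5), and with the margins in (7) multiplied by $\lambda^k$. Almost surely, for all large $J$, every occupied band outside the list outscores every vacant band outside it.

There are finitely many lists, so this holds for all of them at once, including those that the algorithm produces. Each of the $K$ rounds thus selects a new occupied band. ∎

### D. Unknown Sparsity Level

If $N_0$ is known, the centered score does not need $K$. For $M\ge2$ and any positive weights, the set

$$\{n:\ \zeta_n>M(M-1)N_0+J^{-1/4}\}$$

equals $\Omega$ with probability $1-O(J^{-1/2})$. Indeed, (6) and (A1) give $\operatorname{Var}\zeta_n=O(1/J)$. By Chebyshev's inequality, with the stated probability every $\zeta_n$ is within $J^{-1/4}$ of $M(M-1)v_n$. By (A2), the threshold then classifies all bands correctly for large $J$.

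## V. Sharpness Results

Throughout this section we work in the Gaussian model, where $\Gamma=\Gamma_J$ does not depend on $J$.

**Proposition 2.** *In the Gaussian model with $M\ge2$, ranking by $\xi$ returns $\Omega$ with probability tending to one if and only if $\Gamma>0$. This holds for every choice of occupied variances above $N_0$ if and only if (W) holds.*

*Proof.* Theorem 1 gives sufficiency in both statements.

If $\Gamma<0$, then almost surely a vacant band eventually outscores an occupied one, because $\xi_n\to\mu_n$ for every $n$.

If $\Gamma=0$, take $n\in\Omega$ and $m\notin\Omega$ with $\mu_n=\mu_m$. Then $\xi_n-\xi_m$ is an average of i.i.d. copies of

$$D=\langle y,\psi_n-\psi_m\rangle\,\langle y,\psi_n+\psi_m\rangle,$$

which has mean zero and finite variance. With positive probability $\psi_n$ and $\psi_m$ are not parallel, and then both factors are nonzero linear forms in the Gaussian vector $x$. So $\operatorname{Var}D>0$, and the central limit theorem gives $\mathbb P(\xi_n<\xi_m)\to1/2$.

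Finally, suppose $\omega_n>\omega_m$ for some $n\in\Omega$ and $m\notin\Omega$. Any $v_n$ with $N_0<v_n<N_0(\omega_n/\omega_m)^4$ gives $\mu_n<\mu_m$ in (4), so $\Gamma<0$. ∎

The next two examples apply to the pseudocode as printed in [1].

*Example 1 (weights).* Let $N=M=2$, $\Omega=\{1\}$, $N_0=1$, $v_1=2$ and $(\omega_1,\omega_2)=(2,1)$. Then $e=3$, $\mu_1=1$ and $\mu_2=5$. Almost surely, for large $J$, the first band selected is the vacant one. Selections are never withdrawn, so no stopping test can repair this.

*Example 2 (stopping test).* The printed loop continues while $\|r_j\|\ge\epsilon\|y_j\|$, which may be read as holding for every SU or for some SU. Both readings fail for each fixed $0<\epsilon<1$, even with unit weights. Take $M=2$, $N=3$ and $\Omega=\{1,2\}$. Each event below has positive probability for one SU, so almost surely it occurs for some SU once $J$ is large.

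- *Every SU:* Suppose an SU has three equal columns and $y\ne0$. Its residual vanishes after one round, so the loop returns a single band.
- *Some SU:* Suppose an SU has $s_1=s_2\perp s_3$ and $\|x_3s_3\|\ge\epsilon\|y\|$. After any nonempty sequence of selections from $\Omega$, its residual is $x_3s_3$. The loop therefore cannot stop before selecting band 3.

We make no claim about the variant that may revisit bands and stops once $K$ distinct bands have appeared.

## VI. Conclusions

Row independence reduces the analysis of the ranking rule in [1] to identity (5) and the strong law. The factor $M(M-1)$ explains why two measurements per user suffice, and the term $e/\omega_n^2$ explains why the weights matter. In the Gaussian model, the resulting recovery condition is exact. Under (W), recovery also holds for $K$ rounds of residual updates without repetition, and the centered score extends both rules to all positive weights.
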